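# Finding Large Dense Subgraphs below the Log-Density Threshold through Low-rank Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Densest-$k$-Subgraph (DkS) problem asks for $k$ vertices of an $n$-vertex graph that span as many edges as possible. For $k=n^\beta$, the best approximation ratio known in polynomial time has been $n^{\beta(1-\beta)+\epsilon}$, the *log-density threshold*. This exponent is conjectured to be optimal for $\beta\le 1/2$. For $\beta>1/2$, eigenvalues do better on random graphs, but no better exponent was known for arbitrary graphs.

We give one. For every fixed $\beta\in(1/2,1)$ and $\epsilon>0$, a deterministic polynomial-time algorithm achieves the ratio $O(n^{\beta(1-\beta)-\zeta+\epsilon})$, for an explicit $\zeta>0$ that depends only on $\beta$. We assume nothing about the graph or its spectrum. For $k=n^{1/2+\eta}$ the ratio is $O(n^{1/4-\eta/22+\epsilon})$, where the earlier bound was $n^{1/4-\eta^2+\epsilon}$. Under the Planted Dense Subgraph Conjecture, the linear dependence on $\eta$ is optimal up to the constant. The ratio at $k=\sqrt n$ is not improved.

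The algorithm reads candidate subgraphs off a quartic form, built from a low-rank approximation of the adjacency matrix. One candidate serves as a warm start for a combinatorial search.

## 1 Introduction

In the *Densest $k$-Subgraph* (DkS) problem, the input is a graph $G=(V,E)$ on $n$ vertices and an integer $k$. The task is to choose $k$ vertices whose induced subgraph has the largest average degree. We denote this optimum by $\delta_{OPT}$.

Bhaskara *et al.* [BCC+10] gave an $n^{1/4+\epsilon}$-approximation that runs in time $n^{O(1/\epsilon)}$. More precisely, for $k=n^\beta$ their ratio is $n^{\beta(1-\beta)+\epsilon}$. When $k\le\sqrt n$, random instances are conjectured to be this hard, and sum-of-squares lower bounds support the conjecture [JPRX23].

When $k>\sqrt n$, random instances are easier: the second eigenvalue gives the smaller ratio $\sqrt{n/k}$, up to logarithms [BCC+10]. Spectral methods also work on any graph with few large eigenvalues. Papailiopoulos *et al.* [PMDC] generate candidates from a rank-$d$ approximation of the adjacency matrix in time $O(n^{d+1})$, and lose an additive $\lambda_{d+1}+|\lambda_n|$. But a general graph can have polynomially many large eigenvalues, and neither argument then gives an improvement in polynomial time. Chlamtáč and Manurangsi [CM18, footnote 1] point out that the worst-case guarantees remain at the log-density threshold in this range too. They prove that $\tilde\Omega(\log n)$ rounds of the Sherali–Adams hierarchy have integrality gap $n^{\beta(1-\beta)-o(1)}$ for every $\beta$.

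**Our Contributions.** We show that low-rank approximations beat the log-density threshold on *every* graph, for every fixed $\beta\in(1/2,1)$. Write

$$k=n^\beta,\qquad \alpha=1-\beta,\qquad D=n/k=n^\alpha .$$

Our algorithm runs in time $n^{O(1/\epsilon)}$ and has ratio $O(n^{\alpha\beta-\zeta(\alpha)+\epsilon})$, where

$$\zeta(\alpha)\ \ge\ \frac{\alpha^2(1-2\alpha)^2}{12}.$$

Section 3 gives the exact formula. To our knowledge, this is the first improvement of the polynomial-time exponent of [BCC+10] for any fixed $\beta\in(0,1)$. The table shows some exponents, with $\epsilon$ omitted.

| $\beta$ | $3/5$ | $2/3$ | $3/4$ | $4/5$ | $9/10$ |
|---|---|---|---|---|---|
| Log-density threshold | 0.2400 | 0.2222 | 0.1875 | 0.1600 | 0.0900 |
| This paper | 0.2377 | 0.2157 | 0.1802 | 0.1534 | 0.0870 |
| Conditional lower bound | 0.2000 | 0.1667 | 0.1250 | 0.1000 | 0.0500 |

The gains are small, and we do not reach the lower bound $\sqrt{n/k}$. They suffice to locate where the log-density method stops being optimal. Assuming the Planted Dense Subgraph Conjecture [CM18], the exponent $\beta(1-\beta)$ is the right one exactly when $\beta\le1/2$.

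**Guarantees near $k=\sqrt n$.** At $k=n^{1/2+\eta}$ the log-density exponent is $1/4-\eta^2$, and ours is at most $1/4-\eta/22$. The conjecture rules out exponents below $1/4-\eta/2$. So, conditionally, the optimal exponent is $1/4-\Theta(\eta)$.

**Related work.** We describe the closest results and the ideas we take from them.

*DkS algorithms:* Greedy and semidefinite methods give ratios of order $n/k$ [AITT00, FL01], and Feige *et al.* [FPK01] obtained a ratio slightly below $n^{1/3}$. Our preprocessing, our local test and our reduction to exactly $k$ vertices follow [FPK01, BCC+10]. Our combinatorial search uses the "hair" and "backbone" steps of [BCC+10]. What is new there is the repeated use of a warm start.

*Low-rank methods:* From [PMDC] we take the scheme of forming vectors from the top eigenspace and testing their largest coordinates as candidate subgraphs. We do not enumerate that eigenspace, whose dimension may be polynomial in $n$. The fact that expansion of small sets limits the number of large eigenvalues goes back to Arora, Barak and Steurer [ABS10].

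*Fourth moments:* Barak, Kelner and Steurer [BKS14] find analytically sparse vectors in a subspace by combining fourth moments, Frobenius norms and conditioning. Hopkins and Tiegel [HT26] approximate the $2\to4$ norm with a short list of contractions of the fourth-moment tensor. Our quartic form is in this spirit. It adds a step along the edges of the graph, and we bound its norm using the absence of easily found dense subgraphs.

## 2 Proposed Algorithm

Fix $\epsilon\in(0,1/2]$ and let $\sqrt n\le k\le n$. The main routine receives a target $b\ge1$. It looks for a nonempty set $Z$ with

$$|Z|\le 2k\qquad\text{and}\qquad e(Z)\ge b|Z|/4, \tag{1}$$

where $e(Z)$ is the number of edges inside $Z$. The Appendix turns this routine into an algorithm for DkS.

Let $A$ be the adjacency matrix divided by $b$, so its entries lie in $[0,1]$. For vertex sets, write $A(U,T)=\mathbf 1_U^\top A\mathbf 1_T$. The symbol $\circ$ denotes the entrywise product. The *$t$-th sweep set* of a vector consists of its $t$ largest coordinates, with ties broken by index.

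**The test.** To *test* a set $U$, do the following for each $t\le k$. Let $T$ be the $t$-th sweep set of $A\mathbf 1_U$, and let $T'$ be the $t$-th sweep set of $A\mathbf 1_T$. If $A(U,T)>|U|+t$, stop the routine and output $Z=T\cup T'$.

Such an output satisfies (1). Indeed, $A(T',T)\ge\min\{1,t/|U|\}\,A(U,T)>t$, so $Z$ has at most $2t$ vertices and at least $bt/2$ edges. If the test does not stop, then

$$A(U,T)\le |U|+|T|\qquad\text{for all }T\text{ with }|T|\le k, \tag{2}$$

and we call $U$ *sparse*. We also define the *heavy set* of $U$:

$$H(U)=\{j:\ A(j,U)>2+2|U|/k\}.$$

**Step 1:** *Remove the vertices of high degree.*

Test $V$ and $H(V)$. Then replace the rows and columns of $A$ indexed by $H(V)$ with zeros. From here on $A$ denotes this pruned matrix. Its row sums are at most $2+2D\le4D$.

**Step 2:** *Use low-rank approximations of $A$ to obtain seeds.*

For each integer $2\le r\le\lceil1/\epsilon\rceil$ and each power of two $1\le\lambda\le4D$, compute

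$$Y=A^{2r-1}(A^{2r}+\lambda^{2r}I)^{-1},\qquad P=AY,\qquad Q=P\circ P .$$

The matrix $P$ is a smoothed projector onto the eigenvectors whose eigenvalues have magnitude at least $\lambda$. Define a tensor of order four by

$$M_{a_1a_2a_3a_4}=\sum_{i,j}(A^2)_{ij}\,P_{ia_1}P_{ia_2}P_{ja_3}P_{ja_4}. \tag{3}$$

For a tuple $\mathbf a$ of $s\le4$ vertices, let $\nu(\mathbf a)$ be the Frobenius norm of the slice of $M$ whose first $s$ indices are fixed to $\mathbf a$. For $s=4$ this is the absolute value of an entry. The *seeds* are all sweep sets of the following nonnegative vectors:

- $A^te_i$ for $0\le t<r$, and $|Ye_i|$, $Qe_i$, $AQe_i$, for each vertex $i$;
- $h_{\mathbf a}=\big(\nu(\mathbf a,j)\big)_{j\in V}$, for each tuple $\mathbf a$ of $0,1,2$ or $3$ vertices.

In particular, $V$ and all singletons are seeds.

**Step 3:** *Grow the seeds and test every candidate.*

A *growth step* takes two sets $U,F$ and two numbers $s\le t$, and forms

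$$\{j\in F:\ s\le A(j,U)\le t\}. \tag{4}$$

Consider sequences of at most $J=\lceil12/\epsilon\rceil$ growth steps in which every input is a seed or the result of an earlier step. The *candidates* are the seeds and all sets formed in such sequences.

> **Algorithm 1** Search for a subgraph with target $b$
>
> 1. **Input:** $G,k,b,\epsilon$.
> 2. Test $V$ and $H(V)$, then prune $A$.
> 3. Compute the seeds for all $r$ and $\lambda$.
> 4. Test every candidate.
> 5. **Output:** the set $Z$ from the first test that stops, if any does.

There are $n^{O(1)}$ seeds, and a pair $U,F$ yields $O(n^2)$ distinct sets of the form (4). So there are $n^{O(1/\epsilon)}$ candidates. All computations are exact over the rationals, since $h_{\mathbf a}$ can be sorted by the squares of its entries.

## 3 Approximation Guarantees

We state the results here and prove them in the Appendix. For $0<\alpha\le1/2$ and an integer $r\ge2$, define

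$$\varphi_r(\alpha)=\min\Big\{(1-2\alpha)\big((r+1)\alpha-1\big),\ \ \alpha\big(3-2(r+1)\alpha\big)\Big\},$$

$$\zeta(\alpha)=\max_{r\in\{\lfloor1/\alpha\rfloor,\lceil1/\alpha\rceil\}}\ \frac{\varphi_r(\alpha)}{2r+2+4/\beta^2}. \tag{5}$$

Set $\zeta(0)=0$.

**Theorem 1.** *For every fixed $\epsilon\in(0,1/2]$ there is a deterministic algorithm, running in time $n^{O(1/\epsilon)}$, with the following guarantee. Given any graph on $n$ vertices and any $k=n^\beta$ with $1/2\le\beta\le1$, it returns $k$ vertices that induce average degree at least*

$$\frac{\delta_{OPT}}{C_\epsilon\, n^{\alpha\beta-\zeta(\alpha)+\epsilon}},$$

*where $\alpha=1-\beta$ and $C_\epsilon$ depends only on $\epsilon$. Moreover, $\zeta(\alpha)\ge\alpha^2(1-2\alpha)^2/12$, which is positive for $1/2<\beta<1$.*

**Corollary 1.** *For $k=n^{1/2+\eta}$ with $0\le\eta\le1/2$, the ratio is $O_\epsilon(n^{1/4-\eta/22+\epsilon})$.*

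For comparison we record a lower bound, which follows from a standard blow-up. It uses one case of the Planted Dense Subgraph Conjecture [CM18, Conjecture 2]. That case says that, for every sufficiently small $\gamma>0$, no polynomial-time algorithm distinguishes $G(N,N^{-1/2})$ from the same graph with $G(m,m^{-1/2-\gamma})$ planted on $m=\lfloor\sqrt N\rfloor$ random vertices.

**Proposition 1.** *Assume this conjecture, and fix $\eta\in(0,1/2)$ and $\epsilon>0$. No polynomial-time algorithm has ratio $O(n^{1/4-\eta/2-\epsilon})$ on instances with $k=n^{1/2+\eta+o(1)}$.*

## 4 Finding the Candidate Subgraphs

This section states the two lemmas behind Theorem 1 and outlines their proofs. We write $f\lesssim g$ if $f\le C(\log n)^Cg$ for some $C$ depending only on $\epsilon$. "Large $n$" means large in terms of $\epsilon$.

We argue by contradiction, in the following setting.

**Standing assumption.** Algorithm 1 does not stop, so every candidate is sparse. For some $\Delta\ge2$, there is a set $S$ with

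$$|S|\le k,\qquad A(S,S)\ge\Delta k,\qquad A(i,S)\ge\Delta\ \text{ for all } i\in S. \tag{6}$$

Let $x=\mathbf 1_S$. The *quality* of a nonempty set $W$ is

$$q(W)=\frac{|W\cap S|/\sqrt{|W|}}{k/\sqrt n}.$$

The whole vertex set has quality at most $1$. A *warm start* is a set whose quality is polynomially larger than $1$.

**The quadratic form.** Since no test stops, short walks spread out as they would in a random graph of degree $D$. This bounds the diagonal entries of $P$ by roughly $\ell=R/\lambda^{2r}$, where

$$R=D^r+D^{2r}/n .$$

Suppose for illustration that $\lambda\approx\Delta$ and $x^\top Px\approx k$. Comparing $x^\top Px$ with $\|P\|_F\approx\sqrt{n\ell}$ yields a warm start when $\ell\ll n/k^2$. If $r=1/\alpha$, this condition reads $\Delta\gg n^{\alpha\beta}$. So the quadratic form only reproduces the log-density threshold.

**The quartic form.** The vector $z=Px$ is large on the small set $S$, and so is $z\circ z$. Because $S$ is dense, $z\circ z$ stays large after multiplication by $A$. The tensor (3) measures this, since

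$$M(x,x,x,x)=\|A(z\circ z)\|_2^2 .$$

By contrast, the squared rows of $P$ are nonnegative vectors that the algorithm can compute and test. Multiplication by $A$ therefore flattens them, and $\|M\|_F$ is small. The mismatch gives a warm start.

**Lemma 1.** *Under the standing assumption, let $2\le r\le\lceil1/\epsilon\rceil$ and suppose that*

$$X:=\frac{kR}{\Delta^{2r+2}}\le1 .$$

*Then some seed has quality $\gtrsim X^{-1/4}$.*

For example, take $r=2$ and $1/3<\alpha<1/2$. At the log-density threshold $\Delta=n^{\alpha\beta}$ we have $X=\Theta(n^{-(1-2\alpha)(3\alpha-1)})$. This is polynomially small, so a warm start exists even somewhat below the threshold.

**Using the warm start.** A warm start may contain only a small part of $S$, so we cannot simply restrict the graph to it. We use it as a filter on every second backbone step of the search. In effect, this replaces the degree $D$ by $D/K$, where $K$ is the quality.

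**Lemma 2.** *Under the standing assumption, let $K\ge1$ and $0\le\theta\le1/2$, and suppose that*

$$\Delta\ \ge\ n^\epsilon\max\Big\{\sqrt D,\ \ k^\theta,\ \ (D/K)^{1-\theta}\Big\}.$$

*Then, for large $n$, no seed has quality at least $K$.*

With $K=1$ and $\theta=\alpha$, the hypothesis is $\Delta\ge n^{\alpha\beta+\epsilon}$, the bound of [BCC+10]. A polynomially large $K$ allows a smaller $\theta$. Formula (5) comes from choosing $\Delta$ so that the two lemmas contradict each other.

## 5 Appendix

### 5.1 Sparse Sets and Sweep Sets

**Lemma 3.** *If $U$ is sparse, then $|H(U)|<k$ and $A(U,H(U))\le2|U|$.*

*Proof.* A set $T$ of $k$ heavy vertices would have $A(U,T)>2k+2|U|$, contradicting (2). So (2) applies to $H=H(U)$. Every heavy vertex contributes more than $2$ to $A(U,H)$, hence

$$A(U,H)\le|U|+|H|\le|U|+A(U,H)/2. \qquad\square$$

For $U\ne\emptyset$ and $0<p\le1$, write $\Phi_p(U,T)=|U\cap T|/|U|^p$. For a vector $h\ge0$, let $U_t=\{i:h_i>t\}$, so that $h=\int_0^\infty\mathbf 1_{U_t}\,dt$. Each nonempty $U_t$ is a sweep set of $h$. Sorting the entries as $h_{(1)}\ge h_{(2)}\ge\cdots$ and applying Cauchy–Schwarz gives

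$$\int_0^\infty\sqrt{|U_t|}\,dt=\sum_ih_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{1+\ln n}\ \|h\|_2. \tag{7}$$

**Lemma 4.** *Let $h\ge0$ be nonzero, and let $T\subseteq V$.*

1. *Some nonempty $U_t$ satisfies $\Phi_{1/2}(U_t,T)\ge\langle h,\mathbf 1_T\rangle/(\sqrt{1+\ln n}\,\|h\|_2)$.*
2. *If $h\in[0,1]^V$ and $0<p\le1$, some nonempty $U_t$ satisfies $\Phi_p(U_t,T)\ge\langle h,\mathbf 1_T\rangle/\|h\|_1^p$.*

*Proof.* We have

$$\langle h,\mathbf 1_T\rangle=\int_0^\infty|U_t\cap T|\,dt\le\max_t\Phi_p(U_t,T)\int_0^\infty|U_t|^p\,dt .$$

The first claim follows from (7). For the second, Jensen's inequality gives $\int_0^1|U_t|^p\,dt\le\|h\|_1^p$. $\square$

The next lemma says that $A$ flattens every nonnegative vector whose sweep sets pass the test.

**Lemma 5.** *Let $A$ be the pruned matrix, and suppose that all sweep sets of $u\ge0$ are sparse. Then there is a vector $v\ge0$ such that, entrywise,*

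$$Au\le\frac{2\|u\|_1}{k}\mathbf 1+v,\qquad\text{with}\qquad\|v\|_2^2\lesssim D\|u\|_2^2. \tag{8}$$

*Consequently,*

$$\|Au\|_2^2\lesssim\frac{D^2}{n}\|u\|_1^2+D\|u\|_2^2. \tag{9}$$

*Proof.* For a sparse set $U$, let $v_U$ be the positive part of $A\mathbf 1_U-(2|U|/k)\mathbf 1$.

Outside $H(U)$, the entries of $v_U$ are at most $2$ and sum to at most $4D|U|$. On $H(U)$, they are at most $4D$ and sum to at most $2|U|$, by Lemma 3. Hence $\|v_U\|_2^2\le16D|U|$.

Now take $U_t=\{i:u_i>t\}$ and $v=\int_0^\infty v_{U_t}\,dt$. The triangle inequality and (7) give (8). Inequality (9) follows because $n/k^2=D^2/n$. $\square$

### 5.2 Finding a Warm Start

We prove Lemma 1 in four parts. Throughout, $r$ is fixed, and $P_\lambda$ denotes the matrix $P$ with parameter $\lambda$. Note that $0\preceq P_\lambda\preceq I$.

**Choosing $\lambda$.** Let $\lambda_0$ be the largest power of two that is at most $\Delta/2$. Every eigenvalue $t$ of $A$ has $|t|\le4D$, and so

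$$t\ \le\ \lambda_0+\sum_\lambda\lambda\cdot\mathbf 1[|t|\ge\lambda]\ \le\ \lambda_0+2\sum_\lambda\frac{\lambda\,t^{2r}}{t^{2r}+\lambda^{2r}} .$$

The sums run over the powers of two in $[\lambda_0,4D]$. Thus $A\preceq\lambda_0I+2\sum_\lambda\lambda P_\lambda$. By (6),

$$\sum_\lambda\lambda\,x^\top P_\lambda x\ge\Delta k/4 .$$

We can therefore fix a value $\lambda>\Delta/4$ for which $P=P_\lambda$ satisfies

$$x^\top Px\gtrsim\Delta k/\lambda. \tag{10}$$

**The value of the form.** Let $z=Px$. Two applications of Cauchy–Schwarz, together with (6), give

$$\|A(z\circ z)\|_2\ \ge\ \frac{\langle Ax,z\circ z\rangle}{\sqrt k}\ \ge\ \frac{\Delta}{\sqrt k}\sum_{i\in S}z_i^2\ \ge\ \frac{\Delta\,(x^\top Px)^2}{k^{3/2}} .$$

With (10), this shows

$$M(x,x,x,x)\gtrsim\Delta^6k/\lambda^4. \tag{11}$$

**The norm of the form.** We have $\|A^te_i\|_1\le(4D)^t$. Applying (9) to $e_i,Ae_i,\dots,A^{r-1}e_i$ in turn gives, by induction,

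$$\|A^te_i\|_2^2\lesssim D^t+D^{2t}/n\qquad(t\le r).$$

Since $P\preceq\lambda^{-2r}A^{2r}$, it follows that

$$\ell:=\max_iP_{ii}\lesssim R/\lambda^{2r}. \tag{12}$$

Because $P^2\preceq P$ and $P\succeq0$, we also have $\sum_jP_{ij}^2\le\ell$ and $|P_{ij}|\le\ell$.

Next we bound the fourth moment of a row of $P$. For real $t$ we have $\lambda^2t^{2r-2}\le t^{2r}+\lambda^{2r}$, so $Y^2\preceq\lambda^{-2}P$. Hence $u=|Ye_i|$ satisfies $\|u\|_2^2\le\ell/\lambda^2$. Also $|Pe_i|\le Au$ entrywise. By (8) and $\|u\|_1\le\sqrt n\,\|u\|_2$,

$$|P_{ij}|\le\tau+v_j,\qquad\text{where}\qquad\tau^2\le\frac{4D^2\ell}{n\lambda^2},\qquad\|v\|_2^2\lesssim\frac{D\ell}{\lambda^2}.$$

Any entry with $|P_{ij}|>2\tau$ satisfies $|P_{ij}|\le2v_j$. Splitting the sum at $2\tau$, we obtain

$$\|Qe_i\|_2^2=\sum_jP_{ij}^4\ \le\ 4\tau^2\ell+4\ell^2\|v\|_2^2\ \lesssim\ \frac{D^2\ell^2}{n\lambda^2}+\frac{D\ell^3}{\lambda^2}.$$

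Moreover, $\|Qe_i\|_1\le\ell$ and $\|AQe_i\|_1\le4D\ell$. Apply (9) to $Qe_i$ and then to $AQe_i$. Since $D\ge1$ and $\lambda\ge1$, this gives

$$\|A^2Qe_i\|_2^2\ \lesssim\ \frac{D^4\ell^2}{n}+D^2\|Qe_i\|_2^2\ \lesssim\ \frac{D^4\ell^2}{n}+\frac{D^3\ell^3}{\lambda^2}.$$

By (12) and $\lambda>\Delta/4$, we have $k\ell/\lambda^2\lesssim X\le1$. Summing over $i$ therefore yields

$$\|A^2Q\|_F^2\ \lesssim\ D^4\ell^2\Big(1+\frac{k\ell}{\lambda^2}\Big)\ \lesssim\ D^4\ell^2. \tag{13}$$

It remains to relate this to $M$. Let $B$ be the $n\times n^2$ matrix whose $i$-th row is $Pe_i\otimes Pe_i$. Viewed as an $n^2\times n^2$ matrix, $M$ equals $(AB)^\top(AB)$. Therefore

$$\|M\|_F=\|ABB^\top A\|_F=\|A(P^2\circ P^2)A\|_F .$$

By the Schur product theorem,

$$Q-P^2\circ P^2=(P-P^2)\circ(P+P^2)\succeq0 .$$

The Frobenius norm is monotone on positive semidefinite matrices, so

$$\|M\|_F^2\le\|AQA\|_F^2=\operatorname{tr}\big((A^2Q)^2\big)\le\|A^2Q\|_F^2 .$$

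With (12) and (13), we conclude that

$$\|M\|_F\lesssim D^2R/\lambda^{2r}. \tag{14}$$

**Extracting a seed.** Let $\Phi^*$ be the maximum of $\Phi_{1/2}(W,S)$ over all seeds $W$. For every tuple $\mathbf a$ of at most three vertices, $\|h_{\mathbf a}\|_2=\nu(\mathbf a)$. Part 1 of Lemma 4 then gives

$$\sum_{j\in S}\nu(\mathbf a,j)=\langle h_{\mathbf a},x\rangle\lesssim\Phi^*\,\nu(\mathbf a).$$

Applying this four times,

$$M(x,x,x,x)\le\sum_{\mathbf a\in S^4}\nu(\mathbf a)\lesssim(\Phi^*)^4\,\|M\|_F .$$

Now use (11) and (14), together with $r\ge2$ and $\lambda>\Delta/4$:

$$(\Phi^*)^4\ \gtrsim\ \frac{\Delta^6k\,\lambda^{2r-4}}{D^2R}\ \gtrsim\ \frac{\Delta^{2r+2}k}{D^2R}\ =\ \frac1X\Big(\frac{k}{\sqrt n}\Big)^4 .$$

So some seed has quality $\gtrsim X^{-1/4}$. $\square$

### 5.3 Growing the Warm Start

We first describe three ways to move from one set to another. Each takes at most two growth steps.

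**Lemma 6.** *Let $U$ be sparse and let $1/2\le p\le1$. Let $T,T'$ be sets such that $U\cap T\ne\emptyset$ and $A(i,T')\ge d>0$ for all $i\in T$. At least one of the following holds.*

*(a) (Filtering.) Two growth steps produce $U'\subseteq U$ with*

$$\Phi_p(U',T)\ge\frac{d^p}{8}\,\Phi_p(U,T).$$

*(b) $A\big(U\cap T,\ T'\setminus H(U)\big)\ge d\,|U\cap T|/4$.*

*(Backbone step.) Suppose (b) holds and $|U|\le k$. Let $F\supseteq T'$ satisfy $A(i,F)\le4D'$ for all $i\in U$. Then one growth step from $U$ and $F$ produces $U'\subseteq F$ with*

$$\Phi_p(U',T')\ge\frac{d}{16\,(D')^p}\,\Phi_p(U,T).$$

*Proof.* Both $H=H(U)$ and $U'=\{i\in U:A(i,H)\ge d/2\}$ have the form (4). By Lemma 3, $|U'|\le4|U|/d$. If $U'$ contains at least half of $U\cap T$, then (a) holds. Otherwise, at least half of the vertices of $U\cap T$ send weight at least $d/2$ to $T'\setminus H$, which gives (b).

For the backbone step, put $h=\frac14\mathbf 1_{F\setminus H}\circ A\mathbf 1_U$. Since $|U|\le k$, we have $h\in[0,1]^V$. Also $\|h\|_1\le D'|U|$, and (b) gives $\langle h,\mathbf 1_{T'}\rangle\ge d\,|U\cap T|/16$. Apply part 2 of Lemma 4, and note that the sets $\{j:h_j>t\}$ have the form (4). $\square$

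**Lemma 7 (Hair step).** *Let $S$ satisfy (6), let $U$ be sparse with $|U|>k$, and let $T\subseteq S$ meet $U$. For $1/2\le p\le1$, one growth step produces $U'\subseteq U$ with*

$$\Phi_p(U',T)\ge\frac{\Delta}{2k^{1-p}}\,\Phi_p(U,T).$$

*Proof.* For $j\in S$, let $h_j=\mathbf 1_U\circ Ae_j\in[0,1]^V$. By (6),

$$\sum_{j\in S}\langle h_j,\mathbf 1_T\rangle\ge\Delta|U\cap T| .$$

By (2), $\sum_{j\in S}\|h_j\|_1=A(U,S)\le2|U|$. Concavity then gives

$$\sum_{j\in S}\|h_j\|_1^p\le k^{1-p}(2|U|)^p .$$

So some nonzero $h_j$ has $\langle h_j,\mathbf 1_T\rangle/\|h_j\|_1^p\ge\Delta\,\Phi_p(U,T)/(2k^{1-p})$. Apply part 2 of Lemma 4. The resulting set is a growth step from $\{j\}$ and $U$. $\square$

*Proof of Lemma 2.* Suppose that some seed has quality at least $K$. We derive a contradiction in three stages. Every set we form will be a candidate, and hence sparse; we count the growth steps at the end.

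**Stage 1: stabilizing the warm start.** Begin with this seed as $W$. Apply Lemma 6 with

$$p=1/2,\qquad T=T'=S,\qquad d=\Delta,\qquad F=V,\qquad D'=D .$$

If (a) holds, filter $W$. If (b) holds and $|W|\le k$, take the backbone step. Repeat for as long as one of these moves applies.

Each move multiplies $\Phi_{1/2}(W,S)$ by at least

$$\min\Big\{\frac{\sqrt\Delta}{8},\ \frac{\Delta}{16\sqrt D}\Big\}\ge n^{\epsilon/3}$$

for large $n$. This quantity starts at no less than $k/\sqrt n\ge1$ and never exceeds $\sqrt n$. So the process ends after at most $3/(2\epsilon)$ moves.

For the final $W$, put $\sigma=|W|$ and $\omega=|W\cap S|/k\le1$. No move applies, and the quality has not decreased. Therefore

$$\sigma>k,\qquad\omega\ge K\sqrt{\sigma/n},\qquad A\big(W\cap S,\ S\setminus H(W)\big)\ge\Delta\omega k/4. \tag{15}$$

**Stage 2: two sides.** Define

$$F_1=W,\qquad F_2=V\setminus H(W),\qquad D_1=D,\qquad D_2=\sigma/k .$$

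The set $F_2$ takes one growth step. For $a\in\{1,2\}$, let $\bar a$ be the other index. Every $i\in F_a$ satisfies $A(i,F_{\bar a})\le4D_a$. For $a=1$ this is the bound on row sums. For $a=2$ it follows from the definition of $H(W)$ and $\sigma>k$.

Put $d_1=\Delta/16$ and $d_2=\Delta\omega/16$. Start with $S_a=S\cap F_a$, and treat $S_1,S_2$ as separate lists even if they overlap. Repeatedly delete from $S_a$ any vertex $i$ with $A(i,S_{\bar a})<d_a$. These deletions reduce $A(S_1,S_2)$ by at most

$$\omega k\,d_1+k\,d_2=\Delta\omega k/8 .$$

By (15), both lists remain nonempty. At the end,

$$A(i,S_{\bar a})\ge d_a\qquad\text{for all }i\in S_a .$$

Since $\omega\ge\sqrt{k/n}=D^{-1/2}$ and $\Delta\ge n^\epsilon\sqrt D$, both $d_1$ and $d_2$ are at least $n^\epsilon/16$.

Let $p=1-\theta$, and let $g_a=d_a/(16D_a^p)$ be the gain of a backbone step from side $a$. We have $D_1D_2=D^2\sigma/n$, and (15) gives $\sigma/n\le(\omega/K)^2$. Using $p\ge1/2$ and $\omega\le1$,

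$$g_1g_2=\frac{2^{-16}\Delta^2\omega}{D^{2p}(\sigma/n)^p}\ \ge\ 2^{-16}\Delta^2\Big(\frac KD\Big)^{2p}\omega^{1-2p}\ \ge\ 2^{-16}n^{2\epsilon}. \tag{16}$$

**Stage 3: a potential that always grows.** Let $c_1=1$ and

$$c_2=\sqrt{g_2/g_1}=\sqrt{\omega(n/\sigma)^p}\le\sqrt n .$$

A *state* is a pair $(U,a)$ with $U\subseteq F_a$ and $U\cap S_a\ne\emptyset$. Its potential is

$$\Psi(U,a)=c_a\,\Phi_p(U,S_a).$$

Since $\Phi_p(U,S_a)\le|U|^\theta\le\sqrt n$, every state has $\Psi\le n$. Start from a single vertex of $S_1$, where $\Psi=1$. From any state, one of the following moves is available.

- If $|U|>k$, apply Lemma 7 with $T=S_a$. This multiplies $\Psi$ by at least $\Delta/(2k^\theta)\ge n^\epsilon/2$.
- If $|U|\le k$, apply Lemma 6 with $T=S_a$, $T'=S_{\bar a}$, $d=d_a$, $F=F_{\bar a}$ and $D'=D_a$.
  - In case (a), filtering stays on side $a$ and multiplies $\Psi$ by at least $d_a^p/8\ge n^{\epsilon/2}/32$.
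  - In case (b), the backbone step moves to side $\bar a$. By (16), it multiplies $\Psi$ by at least $(c_{\bar a}/c_a)\,g_a=\sqrt{g_1g_2}\ge2^{-8}n^\epsilon$.

For large $n$, every move gains a factor of at least $n^{\epsilon/3}$. After $\lfloor3/\epsilon\rfloor+1$ moves we have $\Psi>n$, a contradiction.

The three stages use at most $3/\epsilon+1+(6/\epsilon+2)\le J$ growth steps in total. So all the sets formed are indeed candidates. $\square$

### 5.4 Approximation Guarantees

**Bounds on $\zeta$.** Expanding the two terms in the definition of $\varphi_r$ shows that

$$\varphi_r(\alpha)=(2r+2)\alpha\beta-\beta-r\alpha-\max\{0,r\alpha-1\}. \tag{17}$$

Let $0<\alpha\le1/2$, and put $r=\lfloor1/\alpha\rfloor$ and $u=(r+1)\alpha-1\in(0,\alpha]$. Then

$$\varphi_r=(1-2\alpha)u,\qquad\varphi_{r+1}=\alpha(1-2\alpha-2u).$$

If $u\ge\alpha(1-2\alpha)$, which includes the case of integer $1/\alpha$, then $\varphi_r\ge\alpha(1-2\alpha)^2$. Otherwise $r+1=\lceil1/\alpha\rceil$ and $\varphi_{r+1}\ge\alpha(1-2\alpha)^2$. Both denominators in (5) are at most $2/\alpha+20\le12/\alpha$. This proves $\zeta\ge\alpha^2(1-2\alpha)^2/12$.

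In the other direction, $\varphi_r\le(1-2\alpha)(r+1)\alpha$ for every $r$. So $\zeta\le\alpha(1-2\alpha)/2$, that is,

$$\alpha\beta-\zeta\ge\alpha/2. \tag{18}$$

**Lemma 8.** *Let $\Delta=n^{\alpha\beta-\zeta(\alpha)+\epsilon}$ and $L=4\Delta+4$. For large $n$, if $\delta_{OPT}\ge Lb$, then Algorithm 1 outputs a set satisfying (1).*

*Proof.* Suppose that no test stops, and let $S^*$ be an optimal set of $k$ vertices. Before pruning, $A(S^*,S^*)=k\,\delta_{OPT}/b$. The sets $V$ and $H(V)$ are both sparse. By Lemma 3 and (2), pruning removes at most $2(|H(V)|+k)\le4k$ from this quantity. So after pruning,

$$A(S^*,S^*)\ge4\Delta k .$$

If $\alpha<\epsilon$, then $\Delta\ge n^\epsilon>D$ by (18). This already contradicts the bound $4D$ on row sums, so assume $\alpha\ge\epsilon$.

Repeatedly delete from $S^*$ a vertex whose weighted degree within the current set is below $\Delta$. The total loss is at most $2\Delta k$. The remaining set $S$ satisfies (6), and the standing assumption holds.

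Let $r$ attain the maximum in (5), so $2\le r\le\lceil1/\epsilon\rceil$. Put $\kappa=\zeta/\beta^2\ge0$ and $K=n^\kappa$. By (5), $\varphi_r-(2r+2)\zeta=4\kappa$. Since $R\le2n^{r\alpha+\max\{0,r\alpha-1\}}$, identity (17) gives

$$X=\frac{kR}{\Delta^{2r+2}}\ \le\ 2n^{-\varphi_r+(2r+2)(\zeta-\epsilon)}\ \le\ 2n^{-4\kappa-6\epsilon}.$$

For large $n$, Lemma 1 therefore supplies a seed of quality at least $K$.

Now put $\theta=\alpha-\beta\kappa$, so that $\beta\theta=\alpha\beta-\zeta$. By (18), $0\le\theta\le1/2$ and $\Delta\ge n^\epsilon\sqrt D$. By definition, $\Delta=n^\epsilon k^\theta$. Finally,

$$(\alpha-\kappa)(1-\theta)=\beta(\alpha-\kappa)(1+\kappa)=\beta(\theta-\kappa^2)\le\beta\theta,$$

so $\Delta\ge n^\epsilon(D/K)^{1-\theta}$. By Lemma 2, no seed has quality at least $K$. This is a contradiction. $\square$

*Proof of Theorem 1.* Graphs of bounded size can be solved exactly, so assume that $n$ is large and that the graph has an edge.

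Run Algorithm 1 for every power of two $b\in[1,n]$. Among the outputs and the endpoints of a single edge, keep the set $Z$ with the largest $e(Z)/|Z|$. If $\delta_{OPT}\ge L$, apply Lemma 8 to the largest such $b\le\delta_{OPT}/L$. Otherwise use the single edge. In both cases,

$$|Z|\le2k,\qquad e(Z)\ge\frac{|Z|\,\delta_{OPT}}{8L}.$$

Delete the edges inside $Z$ and repeat on the remaining graph. Stop when the union of the sets found has at least $k$ vertices, or when no edges remain. This takes at most $|E|$ rounds, and the union has at most $3k$ vertices. There are two cases.

- The optimum of the remaining graph falls below $\delta_{OPT}/2$ at some point. Then at least half of the edges of the original optimum were deleted, so the union spans at least $k\,\delta_{OPT}/4$ edges of $G$.
- It never does. Then the union has at least $k$ vertices, and each round deleted at least $|Z|\,\delta_{OPT}/(16L)$ edges. So the union spans at least $k\,\delta_{OPT}/(16L)$ edges of $G$.

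If the union has fewer than $k$ vertices, add arbitrary ones. If it has more, repeatedly remove a vertex of minimum degree. This keeps at least a fraction $\frac{k(k-1)}{3k(3k-1)}\ge\frac1{15}$ of the edges. The result has $k$ vertices and average degree $\Omega(\delta_{OPT}/L)$, with $L=O(n^{\alpha\beta-\zeta+\epsilon})$. The total time is $n^{O(1/\epsilon)}$. $\square$

*Proof of Corollary 1.* Here $\alpha\beta=1/4-\eta^2$. If $\eta\ge1/6$, then already $\eta^2\ge\eta/22$. If $\eta<1/6$, then $\lfloor1/\alpha\rfloor=2$ and $\varphi_2=\eta(1-6\eta)$, and the denominator in (5) for $r=2$ is at most $22$. Hence

$$\eta^2+\zeta\ \ge\ \eta^2+\frac{\eta(1-6\eta)}{22}\ \ge\ \frac{\eta}{22}. \qquad\square$$

### 5.5 The Conditional Lower Bound

*Proof of Proposition 1.* Let $\alpha=1/2-\eta$ and $t=\lceil N^{1/(2\alpha)-1}\rceil$. Given a graph on $N$ vertices, replace each vertex by $t$ copies and each edge by a complete bipartite graph. Set $n=tN$ and $k=tm$, where $m=\lfloor\sqrt N\rfloor$. Then $n/k=\Theta(\sqrt N)=\Theta(n^\alpha)$.

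In the planted case, with high probability, the copies of the planted vertices have average degree $\Omega(t\,m^{1/2-\gamma})$.

In the unplanted case, a Chernoff bound and a union bound show that, with high probability, every set of at most $2m$ original vertices spans $O(m\log N)$ edges. A set of $k$ copies corresponds to a vector $y\in[0,1]^N$ with $\|y\|_1=m$. Such a vector is a convex combination of indicators of $m$-sets. So if $A_0$ is the original adjacency matrix, then $y^\top A_0y=O(m\log N)$. The set of copies has average degree $t^2y^\top A_0y/k=O(t\log N)$.

The two optima therefore differ by a factor $\Omega\big((n/k)^{1/2-\gamma}/\log N\big)$. For small $\gamma$, this exceeds $n^{1/4-\eta/2-\epsilon}$ by a polynomial factor. An algorithm with that ratio would distinguish the two cases. $\square$
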